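\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\F}{\mathbb{F}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\Kry}{K}
\DeclareMathOperator{\Orb}{Orb}
\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator{\cdeg}{cdeg}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\loglog}{loglog}
\newcommand{\para}[1]{\medskip\noindent\emph{#1.}}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}

\title{Computing Krylov bases for any monomial order\\ in the time of matrix multiplication}
\author{Claude}
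\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given an $n\times n$ matrix $A$ and vectors $u_1,\ldots,u_m$ over a field, a Krylov basis is obtained by scanning the iterates $A^au_j$ in some order and keeping those that are independent of the earlier ones. Exhausting one vector after another gives the maximal Krylov basis. Neiger, Pernet and Villard compute it in $O(n^\omega\loglog n)$ field operations for $m\in O(n)$, and in $O(n^\omega)$ when $m$ is smaller than $n$ by a suitable power of $\log n$. Here $\omega>2$ is the exponent of a given matrix multiplication algorithm. For an arbitrary monomial order, the known bound is $O(n^\omega\log n+mn^{\omega-1})$. We give a deterministic algorithm which uses $O(n^\omega+mn^{\omega-1})$ operations for every field, every $m$, and every monomial order. For $m\in O(n)$ this is the cost of matrix multiplication, which itself reduces to the problem. For $r$ pairwise commuting matrices the bound becomes $O(rn^\omega+mn^{\omega-1})$. The main tools are a triangularization of polynomial matrices that needs no column basis, and a splitting of the space which is adapted to the order.
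\end{abstract}

\section{Introduction}

This paper gives a deterministic algorithm for extracting a basis from a family of Krylov iterates, when the order of preference among the iterates is part of the input. Let $\F$ be a field, $A\in\F^{n\times n}$, and $U=[u_1\ \cdots\ u_m]\in\F^{n\times m}$. For $d\in\NN^m$ with sum $|d|$, the \emph{Krylov matrix} is
\[
 \Kry_d(A,U)=\bigl[\,u_1\ \ Au_1\ \cdots\ A^{d_1-1}u_1\ \big|\ \cdots\ \big|\ u_m\ \ Au_m\ \cdots\ A^{d_m-1}u_m\,\bigr]\in\F^{n\times|d|}.
\]
The span of all the iterates $A^au_j$ is denoted by $\Orb(A,U)$.

Label $A^au_j$ by the monomial $x^ae_j$, where $e_1,\ldots,e_m$ is the canonical basis of $\F[x]^m$. A \emph{monomial order} is a total order $\prec$ on these monomials such that $\mu\prec x\mu$, and such that $\mu\prec\nu$ implies $x\mu\prec x\nu$. Keep each iterate which is not a linear combination of iterates with smaller labels. The kept iterates form a basis of $\Orb(A,U)$, and they are the columns of $\Kry_d(A,U)$ for some $d$ (Section~\ref{sec:indices}). We call them the \emph{$\prec$-Krylov basis}, and we call $d$ the \emph{$\prec$-indices}.

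The order that compares $j$ first and then $a$ gives the \emph{maximal Krylov basis} and the \emph{maximal indices} \cite[Sec.~5]{KG85}, \cite[Eq.~(5)]{NPV24}. The order that compares $a$ first gives the controllability indices of linear system theory \cite[Sec.~6.4.6]{Kai80}. Comparing $a+s_j$ first, for a shift $s\in\mathbb{Z}^m$, gives the orders behind shifted Popov forms.

Our main result is that the $\prec$-Krylov basis can be computed using
\[
 O(n^\omega+mn^{\omega-1})
\]
field operations, for any $m$ and any monomial order (Theorem~\ref{thm:main}). Here $\omega>2$ is the exponent of the matrix multiplication algorithm in use. For the maximal basis and $m\in O(n)$, Keller-Gehrig obtained $O(n^\omega\log n)$ \cite{KG85}. Neiger, Pernet and Villard lowered this to $O(n^\omega\loglog n)$, and to $O(n^\omega)$ when $m\in O(n/\log(n)^c)$ for a certain constant $c>0$ \cite[Thm.~4.1]{NPV24}. Their theorem concerns the maximal basis only. For arbitrary orders, the best published bound we know of is $O(n^\omega\log n+mn^{\omega-1})$, due to Jeannerod, Neiger, Schost and Villard \cite[Sec.~7]{JNSV17}. We remove both the factor $\loglog n$ and the factor $\log n$. For $m\in O(n)$, no further gain is possible without a faster matrix multiplication (Proposition~\ref{prop:lower}).

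\para{Overview of the approach}
We first treat the maximal basis, in Section~\ref{sec:maximal}. From \cite{NPV24} we take two reductions to polynomial matrices. The maximal indices are diagonal degrees of a Hermite form, and the iterates are coefficients in the expansion
\begin{equation}\label{eq:fraction}
 ST^{-1}=(I-xA)^{-1}U=\sum_{a\ge0}x^aA^aU,
\end{equation}
where $S$ and $T$ come from a kernel basis.

The Hermite diagonal algorithm of Labahn, Neiger and Zhou \cite{LNZ17} alternates kernel bases and column bases. The column bases \cite{ZL13} bring a factor logarithmic in the dimension. Neiger and Pernet pointed out this obstacle and went around it for the determinant of a reduced matrix \cite[Sec.~1.4]{NP21}. We observe that the recursion does not need a basis: for a module of rank $k$, fewer than $2k$ generators will do. Such generators are obtained from a single approximant basis, with no increase in the bound on the sum of the degrees. The details are in Section~\ref{sec:polmat}.

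To expand~\eqref{eq:fraction} at unbalanced orders, we repeatedly halve the number of vectors and derive each fraction from the previous one. Halving the dimension while doubling the degree is a familiar principle \cite{GJV03}. Villard recently applied it to nested block Krylov sequences to compute determinants over rings \cite{Vil26}.

Arbitrary orders are handled in Section~\ref{sec:orders}. Indices add up along an invariant subspace, as in divide and conquer algorithms for interpolants and relations \cite{BL97,JNSV16,NV17}. However, $A$ need not have an invariant subspace of dimension close to $n/2$. We cut the space in three instead: two parts of dimension at most $n/2$, and a cyclic part between them. The key point is to make this cut with the maximal basis of the vectors \emph{sorted according to $\prec$}. The cyclic part is then generated by its first nonzero vector. This allows us to replace it by $\F[x]/(x^\sigma)$ with $\sigma\in O(n)$, a module which can be halved at will.

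\para{Commuting matrices and extensions}
Having all orders at hand lets us treat $r$ pairwise commuting matrices by $r$ calls to the main algorithm. The Krylov basis and the reduced Gr\"obner basis of the relations then cost $O(rn^\omega+mn^{\omega-1})$ operations. This removes the logarithm from the bound $O(rn^\omega\log n+mn^{\omega-1})$ of Neiger and Schost \cite[Thm.~1.7]{NS20}. Section~\ref{sec:consequences} gives this result, the Kalman controllability form, and the reduction from matrix multiplication.

\para{Computational model}
We count arithmetic operations and zero tests in $\F$. Operations on indices and comparisons of monomials are not counted. We fix an algorithm that multiplies $n\times n$ matrices in $O(n^\omega)$ operations, with $2<\omega\le3$, and all bounds are relative to it (see \cite[Sec.~1.1]{NP21}). The column rank profile of an $n\times m$ matrix, with the expression of the other columns in terms of the selected ones, costs $O((m+n)n^{\omega-1})$ \cite{IMH82}, \cite[Sec.~4]{KG85}. This also covers the linear systems we solve. Two $m\times m$ polynomial matrices of degree at most $\delta\ge1$ are multiplied in $O(m^\omega\M(\delta))$ operations, where $\M(\delta)=\delta\log(2\delta)\loglog(4\delta)$ \cite{CK91}. We set $\M'(\delta)=\M(\delta)\log(2\delta)$. Logarithms are in base~$2$.

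\para{Notation}
Submatrices are written $X_{I,J}$, with $*$ for all indices. Tuples are added and compared entrywise, and an integer added to a tuple is added to each entry. For $t\in\NN^m$, the $t$-degree of $p\in\F[x]^m$ is $\max_i(\deg p_i+t_i)$. The tuple of $t$-degrees of the columns of $Y$ is $\cdeg_t(Y)$, and $\cdeg(Y)$ is the case $t=0$. We write $x^t$ for the diagonal matrix with entries $x^{t_i}$. We often use that
\begin{equation}\label{eq:degrees}
 \cdeg_s(X)\le t\quad\Longrightarrow\quad\cdeg_s(XY)\le\cdeg_t(Y).
\end{equation}

\section{Krylov indices, approximant basis, Hermite diagonal}

We collect the basic properties of the indices, recall a result on approximant bases, and state the triangularization result that we derive from it in Section~\ref{sec:polmat}.

\subsection{Krylov indices}\label{sec:indices}

Let $(v_\mu)$ be a family of vectors indexed by a well-ordered set. Call $\mu$ \emph{standard} if $v_\mu\notin\Span\{v_\nu:\nu\prec\mu\}$.

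\begin{lemma}\label{lem:greedy}
\emph{(i)} The vectors with a standard label are linearly independent, and each $v_\mu$ is a combination of the $v_\nu$ with $\nu$ standard and $\nu\preceq\mu$.
\emph{(ii)} A subfamily which contains all the standard labels has the same standard labels as the whole family.
\end{lemma}

\begin{proof}
The largest label in a nontrivial linear dependency is not standard, which gives independence. The rest of (i) follows by well-founded induction. For (ii), a standard label remains standard in a subfamily. A nonstandard one remains nonstandard by (i).
\end{proof}

It is convenient to allow subspaces and quotients. An \emph{instance} $(\cV,U,\prec)$ consists of an $\F[x]$-module $\cV$ of finite dimension $n$, vectors $u_1,\ldots,u_m\in\cV$, and a monomial order on $\F[x]^m$. It is represented in some basis of $\cV$ by the matrix $A$ of multiplication by $x$ and by $U\in\F^{n\times m}$. Consider
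\[
 \varphi:\F[x]^m\to\cV,\qquad p\mapsto p_1(A)u_1+\cdots+p_m(A)u_m .
\]
The elements of its kernel are the \emph{relations}. A monomial order is a well-order, so Lemma~\ref{lem:greedy} applies to the family $(\varphi(\mu))$. A monomial is nonstandard exactly when it is the leading monomial of a nonzero relation, and this property is preserved by multiplication by $x$. Hence there is a tuple $d=\ind(\cV,U,\prec)\in\NN^m$ such that
\begin{equation}\label{eq:leading}
 \text{$x^ae_j$ is the leading monomial of a nonzero relation}\iff a\ge d_j .
\end{equation}
By Lemma~\ref{lem:greedy}(i), $\Kry_d(A,U)$ is a basis of $\Orb(A,U)$, and so $|d|\le n$. By Lemma~\ref{lem:greedy}(ii), vectors $u_j$ with $d_j=0$ can be deleted without changing the other indices.

Call an instance \emph{pruned} if $e_1\prec\cdots\prec e_m$ and $u_1,\ldots,u_m$ are linearly independent. In that case $m\le n$.

\begin{lemma}\label{lem:prune}
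An instance can be pruned in $O((m+n)n^{\omega-1})$ operations, by permuting the vectors and deleting some vectors of index $0$.
\end{lemma}

\begin{proof}
Sort the vectors so that $e_1\prec\cdots\prec e_m$. If $j$ is not in the column rank profile of $U$, then $e_j$ is nonstandard and $d_j=0$. Delete these vectors.
\end{proof}

Whenever we prune, it is understood that the output is put back in the original numbering, with index $0$ for the deleted vectors.

\subsection{Approximant basis}

A nonsingular $P\in\F[x]^{m\times m}$ is \emph{$t$-reduced} if $\deg\det P=|\cdeg_t(P)|-|t|$. The next lemma describes the algorithm \texttt{PM-Basis}, written here for columns.

\begin{lemma}[{\cite{GJV03}; see \cite[Prop.~3.2]{JNV20}}]\label{lem:pmbasis}
Let $F\in\F[x]^{k\times m}$ with $k\le m$, let $t\in\NN^m$, and let $\sigma\ge1$ be an integer. A $t$-reduced basis $P\in\F[x]^{m\times m}$ of the module $\{p\in\F[x]^m: Fp\equiv0\bmod x^\sigma\}$ can be computed deterministically in $O(m^\omega\M'(\sigma))$ operations.
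\end{lemma}

\subsection{Hermite diagonal and kernel basis}

Let $G\in\F[x]^{k\times m}$ have rank $k$. For $1\le i\le k$, consider the vectors of the module $G\,\F[x]^m$ whose entries $i+1,\ldots,k$ vanish. Their $i$th entries form a nonzero ideal, and we let $h_i$ be its monic generator. The tuple $(h_1,\ldots,h_k)$ is the \emph{Hermite diagonal} of $G$: it is the diagonal of the upper triangular Hermite basis of this module. A \emph{kernel basis} of $G$ is an $m\times(m-k)$ matrix whose columns are a basis of the module $\{p\in\F[x]^m:Gp=0\}$.

\begin{proposition}\label{prop:triang}
Let $G\in\F[x]^{k\times m}$ have rank $k\ge1$, with $m\in O(k)$. Let $t\in\NN^m$ satisfy $\cdeg(G)\le t$, and set $\delta=1+\lfloor|t|/k\rfloor$. Algorithm \texttt{Triangularize} returns the Hermite diagonal of $G$ and a kernel basis $N$ of $G$ with $|\cdeg_t(N)|\le|t|$. It uses $O(k^\omega\M'(\delta))$ operations.
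\end{proposition}

For the kernel basis this bound is known \cite{ZLS12,NP21}. For the Hermite diagonal, it replaces the unspecified power of $\log n$ in \cite[Lem.~2.2]{NPV24} by logarithms of the average degree only.

\section{Maximal Krylov basis via triangularization}\label{sec:maximal}

In this section we find the maximal indices, and then the Krylov matrix for prescribed indices. Together, the two results give the maximal Krylov basis in $O(n^\omega)$ operations for all $m\in O(n)$.

\subsection{Computing the maximal indices}

The following is a variant of \cite[Lem.~3.1]{NPV24} in which the matrix to be triangularized has degree one.

\begin{lemma}\label{lem:maxind}
Let $(h_1,\ldots,h_{m+n})$ be the Hermite diagonal of
\[
 G=\begin{bmatrix}I_m&0\\U&A-xI_n\end{bmatrix}.
\]
The maximal indices of $(A,U)$ are $\deg h_1,\ldots,\deg h_m$. They can be computed in $O((m+n)^\omega)$ operations.
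\end{lemma}

\begin{proof}
The map $\F[x]^n\to\F^n$ given by $\sum_av_ax^a\mapsto\sum_aA^av_a$ has kernel $(A-xI)\F[x]^n$, and it sends $Up$ to $\varphi(p)$. Thus $p$ is a relation if and only if $Up+(A-xI)q=0$ for some $q\in\F[x]^n$. Equivalently, $p$ followed by $n$ zeros lies in $G\,\F[x]^{m+n}$.

For $j\le m$, it follows that $\deg h_j$ is the least degree of a nonzero $p_j$ among the relations with $p_{j+1}=\cdots=p_m=0$. For the order defining the maximal indices, these are the relations whose leading monomial is a multiple of $e_j$. So $\deg h_j=d_j$ by~\eqref{eq:leading}. The matrix $G$ is nonsingular, and Proposition~\ref{prop:triang} with $t=(1,\ldots,1)$ gives the cost.
\end{proof}

\subsection{Computing a Krylov matrix}

Let $d\in\NN^m$ be arbitrary. Pad $A$, $U$ and $d$ with zeros, so that both $n$ and $m$ become the least power of two which is at least $\max(n,m,|d|)$. Then sort the vectors by nonincreasing $d_j$. This puts the input in the form required by Algorithm~\ref{alg:krylov}, and the original Krylov matrix can be read off the output.

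\begin{algorithm}[ht]
\caption{\texttt{KrylovMatrix}$(A,U,d)$}\label{alg:krylov}
\begin{algorithmic}[1]
\Require $A,U\in\F^{n\times n}$ with $n=2^\ell$, and $d_1\ge\cdots\ge d_n\ge0$ with $|d|\le n$
\Ensure $\Kry_d(A,U)$
\State $B\gets$ the kernel basis from \texttt{Triangularize}$([\,I-xA\ \ {-U}\,],t)$, where $t$ is $n$ ones followed by $n$ zeros\label{l:first}
\For{$i\gets0,\ldots,\ell$}
 \State $k\gets n/2^i$; write $B=\left[\begin{smallmatrix}S\\T\end{smallmatrix}\right]$ with $S\in\F[x]^{n\times k}$ and $T\in\F[x]^{k\times k}$
 \State $E\gets ST^{-1}\bmod x^{2^{i+1}}$\label{l:expand}
 \State for $k/2<j\le k$: $K_j\gets$ the coefficients of $1,x,\ldots,x^{d_j-1}$ in $E_{*,j}$
 \If{$k>1$}
  \State $N\gets$ the kernel basis from \texttt{Triangularize}$(T_{k/2+1..k,*},\cdeg(B))$\label{l:kernel}
  \State $B\gets$ the first $n+k/2$ rows of $BN$\label{l:update}
 \EndIf
\EndFor
\State \Return $[K_1\ \cdots\ K_n]$
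\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:krylov}
Algorithm \texttt{KrylovMatrix} is correct and uses $O(n^\omega)$ operations. Hence, for any $A\in\F^{n\times n}$, $U\in\F^{n\times m}$ and $d\in\NN^m$, the matrix $\Kry_d(A,U)$ can be computed in $O((n+m+|d|)^\omega)$ operations.
\end{lemma}

\begin{proof}
Write $U_k=U_{*,1..k}$. We claim that at the start of iteration $i$, the matrix $B$ is a kernel basis of $[\,I-xA\ \ {-U_k}\,]$ and $|\cdeg(B)|\le n$. For $i=0$ this is Proposition~\ref{prop:triang}. Assume that it holds for $i$.

Let $\chi=\det(I-xA)$. The columns of $\left[\begin{smallmatrix}\chi(I-xA)^{-1}U_k\\ \chi I_k\end{smallmatrix}\right]$ are polynomial and lie in the kernel, so $TQ=\chi I_k$ for a polynomial matrix $Q$. Since $\chi(0)=1$, the matrix $T(0)$ is invertible. Therefore~\eqref{eq:fraction} holds with $U_k$ in place of $U$. For $j>k/2$ we have $d_j\le n/j<2^{i+1}$, so $K_j$ consists of the first $d_j$ iterates of $u_j$.

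Suppose $k>1$. The last $k/2$ rows of $T$ have full rank, so the call at Line~\ref{l:kernel} is valid. The columns of $BN$ are a basis of the kernel vectors of $[\,I-xA\ \ {-U_k}\,]$ whose last $k/2$ entries vanish. Dropping these entries gives a kernel basis of $[\,I-xA\ \ {-U_{k/2}}\,]$. With $s=\cdeg(B)$, we have $|\cdeg(BN)|\le|\cdeg_s(N)|\le|s|\le n$ by~\eqref{eq:degrees} and Proposition~\ref{prop:triang}. This proves the claim and the correctness.

Line~\ref{l:first} costs $O(n^\omega)$. Line~\ref{l:expand} is a Newton inversion followed by $2^i$ products, all in size $k$ and modulo $x^{2^{i+1}}$. It costs $O(2^ik^\omega\M(2^i))$. Line~\ref{l:kernel} costs $O(k^\omega\M'(2^i))$ by Proposition~\ref{prop:triang}. Line~\ref{l:update} costs $O(2^ik^\omega\M(2^i))$ by Lemma~\ref{lem:product} below. The total is $O(\sum_i2^i(n/2^i)^\omega\M'(2^i))$, which is $O(n^\omega)$ by~\eqref{eq:sum} below.
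\end{proof}

\section{Arbitrary monomial orders}\label{sec:orders}

By Lemma~\ref{lem:krylov}, it remains to find the $\prec$-indices. We show how to split an instance along a submodule, then solve two cyclic cases, and finally reduce the general case to these.

\subsection{Splitting along an invariant subspace}

For $c\in\NN^m$, define the monomial order $\prec_c$ by
\[
 x^ae_i\prec_cx^be_j\iff x^{a+c_i}e_i\prec x^{b+c_j}e_j .
\]
Shifting by $c$ and then by $c'$ gives $\prec_{c+c'}$.

Let $\cW$ be a submodule of $\cV$, and let $c=\ind(\cV/\cW,U,\prec)$, the vectors being taken modulo $\cW$. Set
\[
 K=\Kry_c(A,U),\qquad Y=[A^{c_1}u_1\ \cdots\ A^{c_m}u_m].
\]
Modulo $\cW$, the columns of $K$ are a basis of the span of all iterates. So there is a unique constant matrix $X$ with $KX\equiv Y\bmod\cW$. The \emph{residual} of $U$ in $\cW$ is $U'=Y-KX$, and its columns lie in $\cW$. Note that
\begin{equation}\label{eq:unchanged}
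 u_j\in\cW\quad\Longrightarrow\quad c_j=0\ \text{ and }\ u'_j=u_j .
\end{equation}
The identity below is the known additivity of pivot degrees in a product of bases \cite{JNSV16,NV17}. We prove it in our setting.

\begin{lemma}\label{lem:split}
We have $\ind(\cV,U,\prec)=c+\ind(\cW,U',\prec_c)$. If $\cW$ is spanned by some of the basis vectors of $\cV$ and $c$ is known, then $U'$ can be computed in $O((m+n)^\omega)$ operations.
\end{lemma}

\begin{proof}
Index the rows of $X$ by the monomials $\mu$ that are standard for the quotient instance, and let $g_j=x^{c_j}e_j-\sum_\mu X_{\mu,j}\,\mu$. Then $\varphi(g_j)=u'_j$. By Lemma~\ref{lem:greedy}(i) and the uniqueness of $X$, the leading monomial of $g_j$ is $x^{c_j}e_j$.

By~\eqref{eq:leading} for the quotient, the leading monomial of any nonzero element of $\varphi^{-1}(\cW)$ is a multiple of some $x^{c_j}e_j$. Cancelling leading terms repeatedly shows that $g_1,\ldots,g_m$ generate $\varphi^{-1}(\cW)$. The relations of $U$ lie in this module. They are therefore exactly the vectors $\sum_jq_jg_j$ where $q$ is a relation of $U'$.

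The vectors $x^ag_j$ have pairwise distinct leading monomials $x^{a+c_j}e_j$. So if $q$ has $\prec_c$-leading monomial $x^ae_j$, then $\sum_iq_ig_i$ has $\prec$-leading monomial $x^{a+c_j}e_j$. The identity now follows from~\eqref{eq:leading}.

Both $K$ and $Y$ are read off $\Kry_{c+1}(A,U)$, and $|c+1|\le n+m$. Lemma~\ref{lem:krylov}, one linear system and one product give $U'$.
\end{proof}

\subsection{Two cyclic cases}

In this subsection, $\F[x]/(f)$ is represented in the monomial basis, and its elements are identified with polynomials of degree less than $\deg f$.

\begin{lemma}\label{lem:nilpotent}
If $\cV=\F[x]/(x^n)$ with $n\ge1$, then $\ind(\cV,U,\prec)$ can be computed in $O((m+n)n^{\omega-1})$ operations.
\end{lemma}

\begin{proof}
Prune the instance, so that $m\le n$. If $n=1$, at most one vector remains, and its index is $1$. Otherwise let $\cW=x^{\lceil n/2\rceil}\cV$. Then $\cV/\cW\cong\F[x]/(x^{\lceil n/2\rceil})$ and $\cW\cong\F[x]/(x^{\lfloor n/2\rfloor})$. Solve the quotient instance recursively, compute the residual, solve the residual instance recursively, and add the results (Lemma~\ref{lem:split}). The cost for pruned instances, including the pruning in the two calls, satisfies $C(n)\le C(\lceil n/2\rceil)+C(\lfloor n/2\rfloor)+O(n^\omega)$. Thus $C(n)\in O(n^\omega)$.
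\end{proof}

For a general modulus $f$, we treat the quotient by $f$ as one more unknown. This classical reduction to approximants is efficient for shifts of small amplitude (see \cite{Nei16}). The hypothesis of the next lemma puts us in that situation.

\begin{lemma}\label{lem:cyclic}
Let $\cV=\F[x]/(f)$ with $\deg f=n\ge1$. Assume that $u_1=1$ and that $e_1\prec e_j$ for all $j>1$. Then $d=\ind(\cV,U,\prec)$ can be computed in $O((m+n)n^{\omega-1})$ operations.
\end{lemma}

\begin{proof}
The images of $e_1,xe_1,\ldots,x^{n-1}e_1$ span $\cV$, so every standard monomial is $\preceq x^{n-1}e_1$. In particular, the vectors $u_j$ with $e_j\succ x^ne_1$ have index $0$, and we delete them. The remaining ones satisfy
\begin{equation}\label{eq:window}
 x^{d_j}e_j\preceq x^ne_1 .
\end{equation}
This is clear if $d_j=0$. If $d_j>0$, it holds because $x^{d_j-1}e_j$ is standard.

Add a coordinate $e_0$, and extend the order by placing $x^ae_0$ immediately before $x^ae_1$ for every $a$. This is a monomial order on $\F[x]^{m+1}$, and $x^ae_0\preceq x^ae_i$ for all $a$ and $i$. Using Lemma~\ref{lem:nilpotent}, compute
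\[
 (\hat d_0,\hat d_1,\ldots,\hat d_m)=\ind\bigl(\F[x]/(x^{2n+1}),\,(f,u_1,\ldots,u_m),\,\prec\bigr).
\]
This is within the announced cost. We show that $\hat d_j=d_j$ for $j\ge1$.

Let $p$ be a relation of the original instance with leading monomial $x^{d_j}e_j$, and let $a=\max_i\deg p_i$. The polynomial $p_0=-(\sum_ip_iu_i)/f$ has degree less than $a$. All monomials of $p_0e_0$ are thus smaller than $x^ae_0$, which is smaller than some monomial $x^ae_i$ of $p$. So $(p_0,p)$ is a relation of the new instance, with leading monomial $x^{d_j}e_j$. Hence $\hat d_j\le d_j$.

Conversely, let $(p_0,p)$ be a relation of the new instance with leading monomial $x^{\hat d_j}e_j$. By $\hat d_j\le d_j$ and~\eqref{eq:window}, all its monomials are $\preceq x^ne_1$. Since $x^{n+1}e_i\succeq x^{n+1}e_0\succ x^ne_1$ for every $i$, all its entries have degree at most $n$. The polynomial $p_0f+\sum_ip_iu_i$ then has degree at most $2n$. It is divisible by $x^{2n+1}$, so it is zero. Therefore $p$ is a relation of the original instance with leading monomial $x^{\hat d_j}e_j$, and $d_j\le\hat d_j$.
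\end{proof}

\subsection{The general algorithm}

Algorithm~\ref{alg:indices} sorts the vectors and computes their maximal Krylov basis. It then cuts the space on both sides of the chain of iterates that crosses the middle dimension.

\begin{algorithm}[ht]
\caption{\texttt{Indices}$(\cV,U,\prec)$}\label{alg:indices}
\begin{algorithmic}[1]
\Require an instance, represented by $A\in\F^{n\times n}$ and $U\in\F^{n\times m}$
\Ensure $\ind(\cV,U,\prec)$
\State prune the instance; if no vector remains, \Return the zero tuple\label{l:prune} \Comment{Lemma~\ref{lem:prune}}
\State $\eta\gets$ the maximal indices of $(A,U)$; \ $K\gets\Kry_\eta(A,U)$\label{l:max} \Comment{Lemmas~\ref{lem:maxind} and~\ref{lem:krylov}}
\State replace $\cV$ by $\Orb(A,U)$, and express $A$ and $U$ in its basis $K$\label{l:basis}
\State $j\gets$ the least integer such that $\eta_1+\cdots+\eta_j>|\eta|/2$
\State $\cW_0\gets\Orb(A,U_{*,1..j-1})$; \ $\cW_1\gets\Orb(A,U_{*,1..j})$
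\State $c\gets\texttt{Indices}(\cV/\cW_1,U,\prec)$
\State $U'\gets$ the residual of $(\cV,U,\prec)$ in $\cW_1$\label{l:res1} \Comment{Lemma~\ref{lem:split}}
\State $c'\gets\ind(\cW_1/\cW_0,U',\prec_c)$\label{l:middle} \Comment{Lemma~\ref{lem:cyclic}}
\State $U''\gets$ the residual of $(\cW_1,U',\prec_c)$ in $\cW_0$\label{l:res2} \Comment{Lemma~\ref{lem:split}}
\State $c''\gets\texttt{Indices}(\cW_0,U'',\prec_{c+c'})$
\State \Return $c+c'+c''$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\F$ be a field over which $n\times n$ matrices are multiplied in $O(n^\omega)$ operations, with $\omega>2$. Given $A\in\F^{n\times n}$, $U\in\F^{n\times m}$ and a monomial order $\prec$ on $\F[x]^m$, the $\prec$-indices and the $\prec$-Krylov basis of $\Orb(A,U)$ can be computed deterministically in $O(n^\omega+mn^{\omega-1})$ operations in $\F$. The implied constant does not depend on the order.
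\end{theorem}

\begin{proof}
We first prove that Algorithm \texttt{Indices} is correct. Apply Lemma~\ref{lem:greedy}(i) to the order defining the maximal basis. It shows that $\cW_0$ is spanned by the first $\eta_1+\cdots+\eta_{j-1}$ columns of $K$, and $\cW_1$ by the first $\eta_1+\cdots+\eta_j$ columns. After Line~\ref{l:basis}, the matrix $A$ is thus block upper triangular, with diagonal blocks representing $\cW_0$, $\cW_1/\cW_0$ and $\cV/\cW_1$. The choice of $j$ gives $\eta_j\ge1$ and
\[
 \dim\cW_0\le n/2,\qquad\dim(\cV/\cW_1)<n/2 .
\]

We check that Lemma~\ref{lem:cyclic} applies at Line~\ref{l:middle}. The basis of $\cW_1/\cW_0$ is the image of $u_j,Au_j,\ldots,A^{\eta_j-1}u_j$. So the middle block is the companion matrix of a polynomial $f$ of degree $\eta_j$, and $\cW_1/\cW_0$ is represented as $\F[x]/(f)$, with $u_j$ corresponding to $1$. For $i\le j$ we have $u_i\in\cW_1$, hence $c_i=0$ and $u'_i=u_i$ by~\eqref{eq:unchanged}. In $\cW_1/\cW_0$ the vectors $u'_1,\ldots,u'_{j-1}$ are therefore zero. They have index $0$ and can be left out for this step. The first remaining vector is $u'_j=1$. Finally, for $i>j$, the sorting at Line~\ref{l:prune} gives
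\[
 x^{c_j}e_j=e_j\prec e_i\preceq x^{c_i}e_i ,
\]
that is, $e_j\prec_ce_i$. The hypotheses of Lemma~\ref{lem:cyclic} hold.

By induction on the dimension, the two recursive calls are correct. In dimension $0$ the algorithm stops at Line~\ref{l:prune}. Applying Lemma~\ref{lem:split} to $\cW_1\subseteq\cV$ and then to $\cW_0\subseteq\cW_1$ gives
\[
 \ind(\cV,U,\prec)=c+\ind(\cW_1,U',\prec_c)=c+c'+c''.
\]

For the cost, the first pruning uses $O((m+n)n^{\omega-1})$ operations and leaves at most $n$ vectors. Let $C(n)$ be the largest cost for a pruned instance of dimension at most $n$. Line~\ref{l:basis} solves $K[\,\tilde A\ \ \tilde U\,]=[\,AK\ \ U\,]$ in $O(n^\omega)$ operations. Lines~\ref{l:max}, \ref{l:res1}, \ref{l:middle} and~\ref{l:res2} cost $O(n^\omega)$ by the lemmas cited there. So does the pruning in the two recursive calls. Hence $C(n)\le2C(\lfloor n/2\rfloor)+O(n^\omega)$, and $C(n)\in O(n^\omega)$.

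The indices $d$ satisfy $|d|\le n$. Lemma~\ref{lem:krylov}, applied to the at most $n$ vectors with $d_j>0$, gives the basis in $O(n^\omega)$ further operations.
\end{proof}

\section{Commuting matrices, Kalman form, optimality}\label{sec:consequences}

\subsection{Several commuting matrices}

Let $A_1,\ldots,A_r\in\F^{n\times n}$ commute pairwise, with $r\ge1$. Let $\prec$ be a monomial order on $\F[x_1,\ldots,x_r]^m$, meaning that the two axioms of the introduction hold for each variable. It is a well-order by Dickson's lemma. Set $\varphi(p)=\sum_jp_j(A_1,\ldots,A_r)u_j$. The vectors $\varphi(\mu)$ with $\mu$ standard form the $\prec$-Krylov basis of the smallest subspace that contains the $u_j$ and is invariant under all the $A_k$.

Like Neiger and Schost \cite{NS20}, we introduce the variables one at a time. Each step is a univariate problem, for an order dictated by $\prec$.

\begin{corollary}\label{cor:commuting}
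For pairwise commuting $A_1,\ldots,A_r$ and any monomial order, the standard monomials, the $\prec$-Krylov basis, and the reduced $\prec$-Gr\"obner basis of $\ker\varphi$ can be computed deterministically in $O(rn^\omega+mn^{\omega-1})$ operations.
\end{corollary}

\begin{proof}
For $0\le k\le r$, let $\mathcal{M}_k$ be the set of monomials that involve only $x_1,\ldots,x_k$. Let $\mathcal{B}_k$ be the set of standard labels of the family $(\varphi(\mu))_{\mu\in\mathcal{M}_k}$. It has at most $n$ elements. The set $\mathcal{B}_0$ is given by a column rank profile of $U$, as in Lemma~\ref{lem:prune}.

Let $k\ge1$ and $\beta\in\mathcal{M}_{k-1}\setminus\mathcal{B}_{k-1}$. Then $\varphi(\beta)$ is a combination of images of smaller monomials of $\mathcal{M}_{k-1}$. Multiplying by $A_k^a$ shows that $x_k^a\beta\notin\mathcal{B}_k$ for all $a$. Hence
\[
 \mathcal{B}_k\subseteq\mathcal{C}_k=\{x_k^a\beta: a\in\NN,\ \beta\in\mathcal{B}_{k-1}\}.
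\]
By Lemma~\ref{lem:greedy}(ii), $\mathcal{B}_k$ is the set of standard labels of the subfamily indexed by $\mathcal{C}_k$. Now $\mathcal{C}_k$ is the set of monomials of the free $\F[x_k]$-module with basis $\mathcal{B}_{k-1}$, and $\prec$ restricts to a monomial order on it. Theorem~\ref{thm:main}, applied to $A_k$ and the vectors $\varphi(\mathcal{B}_{k-1})$, gives $\mathcal{B}_k$ and $\varphi(\mathcal{B}_k)$ in $O(n^\omega)$ operations. After $r$ steps we have $\mathcal{B}_r$ and the Krylov basis $K$.

The reduced Gr\"obner basis has one element for each nonstandard monomial $\mu$ that is minimal for divisibility. This element is $\mu-\sum_{\beta\in\mathcal{B}_r}z_\beta\beta$, where $Kz=\varphi(\mu)$. Such a $\mu$ is either some $e_j$ or some $x_k\beta$ with $\beta\in\mathcal{B}_r$. So all the vectors $z$ are columns of the solution of $KZ=[\,U\ \ A_1K\ \cdots\ A_rK\,]$. Forming and solving this system costs $O((m+rn)n^{\omega-1})$.
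\end{proof}

For $r=1$, these Gr\"obner bases include the Hermite basis and all shifted Popov bases of the module of relations.

\subsection{Kalman controllability form}

Complete a Krylov basis of $\Orb(A,U)$ into an invertible matrix $P$, by one rank profile computation. Then
\[
 P^{-1}AP=\begin{bmatrix}A_c&*\\0&*\end{bmatrix},\qquad P^{-1}U=\begin{bmatrix}U_c\\0\end{bmatrix},
\]
where $A_c$ has size $\dim\Orb(A,U)$. This is the form considered in \cite[Sec.~5.2]{NPV24}. By Theorem~\ref{thm:main}, it is obtained together with $P$ in $O(n^\omega+mn^{\omega-1})$ operations.

\subsection{Reduction from matrix multiplication}

No choice of the order or of the number of vectors makes the problem easier than matrix multiplication.

\begin{proposition}\label{prop:lower}
Let $X,Y\in\F^{k\times k}$, $n\ge3k+2$ and $m\ge1$. Without arithmetic operations, one can build $A\in\F^{n\times n}$ and $U\in\F^{n\times m}$ such that, for every monomial order, $XY$ is a submatrix of the Krylov basis at a fixed position.
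\end{proposition}

\begin{proof}
Padding with zeros, we may take $n=3k+2$. Let $\epsilon_1,\ldots,\epsilon_{k+2}$ be the canonical basis of $\F^{k+2}$, and set $\epsilon_i=0$ for all other $i$. Let $Z$ be the matrix with $Z\epsilon_i=\epsilon_{i+1}$ for $1\le i\le k+2$, and let $\bar Y$ be $Y$ followed by two zero columns. Take
\[
 A=\begin{bmatrix}Z&0&0\\\bar Y&0&0\\0&X&0\end{bmatrix},\qquad
 u_1=\begin{bmatrix}\epsilon_1\\0\\0\end{bmatrix},\qquad\text{so that}\qquad
 A^au_1=\begin{bmatrix}\epsilon_{a+1}\\\bar Y\epsilon_a\\X\bar Y\epsilon_{a-1}\end{bmatrix},
\]
and take $u_2=\cdots=u_m=0$. The iterates with $0\le a\le k+1$ are linearly independent, so they are the first columns of the Krylov basis. The last $k$ rows of those with $2\le a\le k+1$ form $XY$.
\end{proof}

\section{Polynomial matrix subroutines}\label{sec:polmat}

This section proves Proposition~\ref{prop:triang}. Of the earlier statements, it uses only~\eqref{eq:degrees} and Lemma~\ref{lem:pmbasis}.

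\subsection{A convergent sum}

For $i\in\NN$ and $\delta\ge1$, the definitions give $\M(2^i\delta)\le2^i(i+1)^2\M(\delta)$ and $\M'(2^i\delta)\le2^i(i+1)^3\M'(\delta)$. Since $\omega>2$, the series $\sum_i2^{(2-\omega)i}(i+1)^3$ converges. Therefore
\begin{equation}\label{eq:sum}
 \sum_{i\ge0}2^i\Bigl(\frac{m}{2^i}\Bigr)^{\omega}\M'(2^i\delta)\in O(m^\omega\M'(\delta)),
\end{equation}
and the same holds with $\M$ in place of $\M'$.

\subsection{Product with unbalanced degrees}

The next lemma is essentially that of Zhou, Labahn and Storjohann \cite[Sec.~3.6]{ZLS12}, with the cost analysis of \cite[Sec.~2.5]{NP21}. We include a proof of the form we need.

\begin{lemma}\label{lem:product}
Let $X\in\F[x]^{\ell\times a}$ and $Y\in\F[x]^{a\times b}$ with $a,b\le m$. Let $t\in\NN^a$, $t'\in\NN^b$ and an integer $\delta\ge1$ satisfy $\cdeg(X)\le t$, $\cdeg_t(Y)\le t'$ and $|t|,|t'|\le m\delta$. Then $XY$ can be computed in $O(\lceil\ell/m\rceil m^\omega\M(\delta))$ operations.
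\end{lemma}

\begin{proof}
Cutting $X$ into blocks of rows, we may assume $\ell\le m$. Let $I_0=\{i:t_i\le\delta\}$, and let $I_g=\{i:2^{g-1}\delta<t_i\le2^g\delta\}$ for $g\ge1$. Then $XY=\sum_gX_{*,I_g}Y_{I_g,*}$. Fix $g$ with $I_g\neq\emptyset$ and set $\rho=2m/2^g$. We have $1\le\#I_g\le\rho$.

The matrix $Y_{I_g,*}$ has at most $\rho$ nonzero columns. This is clear for $g=0$. For $g\ge1$, it holds because a nonzero column $j$ has $t'_j>2^{g-1}\delta$. Such a column has degree at most $t'_j$, so its expansion in base $x^{2^g\delta}$ has at most $1+t'_j/(2^g\delta)$ terms. Altogether this gives at most $2\rho$ columns of degree less than $2^g\delta$.

Multiplying $X_{*,I_g}$, which has degree at most $2^g\delta$, by these columns costs $O(2^g\rho^\omega\M(2^g\delta))$. Adding the resulting columns into the output takes time linear in their size, which is within the same bound. Summing over $g$ with~\eqref{eq:sum} gives the result.
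\end{proof}

\subsection{Compressing a generating set}

An approximant basis cancels coefficients of low degree, but is in general not unimodular. Computed for the reversed matrix and reversed back, it cancels coefficients of high degree and becomes unimodular. Zhou and Labahn use such a reversal for unimodular completion \cite{ZL14}.

\begin{lemma}\label{lem:compress}
Let $G\in\F[x]^{k\times m}$ with $k\le m$, let $t\in\NN^m$ satisfy $\cdeg(G)\le t$, and let $\sigma\ge1$ be an integer. In $O(m^\omega\M'(\sigma))$ operations, one can compute a unimodular $V\in\F[x]^{m\times m}$ and $t'\in\NN^m$ such that
\[
 \cdeg_t(V)\le t',\qquad\cdeg(GV)\le t'-\sigma,\qquad|t'|\le|t|+k\sigma .
\]
\end{lemma}

\begin{proof}
The matrix $F=G(1/x)\,x^t$ is polynomial. Let $P$ be the basis given by Lemma~\ref{lem:pmbasis} for $F$, $t$ and $\sigma$. Set
\[
 t'=\cdeg_t(P),\qquad V=x^{-t}\,P(1/x)\,x^{t'} .
\]
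Forming $F$ and $V$ takes no field operation. The entry $(i,j)$ of $V$ is $x^{t'_j-t_i}p_{ij}(1/x)$, and $\deg p_{ij}\le t'_j-t_i$. So this entry is a polynomial of degree at most $t'_j-t_i$, which gives $\cdeg_t(V)\le t'$.

The module generated by $P$ contains $x^\sigma\F[x]^m$, so $\det P=\gamma x^e$ with $\gamma\in\F\setminus\{0\}$. The exponent $e$ is the dimension of $\F[x]^m/P\,\F[x]^m$. Multiplication by $F$ embeds this quotient in $(\F[x]/(x^\sigma))^k$, so $e\le k\sigma$. Since $P$ is $t$-reduced, $|t'|=|t|+e\le|t|+k\sigma$. Moreover $\det V=\gamma x^{-|t|-e+|t'|}=\gamma$, so $V$ is unimodular.

Finally, write $FP=x^\sigma R$ with $R$ polynomial. From $G=F(1/x)\,x^t$ we get $GV=R(1/x)\,x^{t'-\sigma}$. Hence $\cdeg(GV)\le t'-\sigma$.
\end{proof}

\subsection{Triangularization}

Algorithm~\ref{alg:triang} has the shape of the kernel algorithm of \cite{ZLS12}: one approximant basis, followed by two recursive calls on half of the rows. Because its first step is unimodular, it preserves the module generated by the columns. The Hermite diagonal can then be split as in \cite{LNZ17}, and it appears at the leaves of the recursion. Matrices with no columns are allowed.

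\begin{algorithm}[ht]
\caption{\texttt{Triangularize}$(G,t)$}\label{alg:triang}
\begin{algorithmic}[1]
\Require $G\in\F[x]^{k\times m}$ of rank $k\ge1$, and $t\in\NN^m$ with $\cdeg(G)\le t$
\Ensure the Hermite diagonal of $G$, and a kernel basis $N$ of $G$ with $|\cdeg_t(N)|\le|t|$
\State $\sigma\gets1+\lfloor|t|/k\rfloor$; \ $(V,t')\gets$ the output of Lemma~\ref{lem:compress} for $(G,t,\sigma)$
\State $J\gets\{j:t'_j\ge\sigma\}$; \ $\bar J\gets\{1,\ldots,m\}\setminus J$
\State $C\gets GV_{*,J}$; \ $s\gets(t'_j-\sigma)_{j\in J}$
\If{$k=1$}
 \State \Return the only entry of $C$ made monic, and $V_{*,\bar J}$
\EndIf
\State write $C=\left[\begin{smallmatrix}C_1\\C_2\end{smallmatrix}\right]$, where $C_1$ has $\lfloor k/2\rfloor$ rows
\State $(h^{(2)},N_2)\gets\texttt{Triangularize}(C_2,s)$; \ $s'\gets\cdeg_s(N_2)$
\State $(h^{(1)},N_1)\gets\texttt{Triangularize}(C_1N_2,s')$
\State \Return the concatenation $(h^{(1)},h^{(2)})$, and $[\,V_{*,\bar J}\ \ \ V_{*,J}(N_2N_1)\,]$
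\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Proposition~\ref{prop:triang}]
Let $q=\#J$. By Lemma~\ref{lem:compress}, the columns of $GV$ indexed by $\bar J$ are zero, and $\cdeg(C)\le s$. As $V$ is unimodular, $C$ and $G$ generate the same module. In particular $C$ has rank $k$, so $q\ge k$. The choice of $\sigma$ gives $|t|<k\sigma$, and hence $q\sigma\le|t'|\le|t|+k\sigma<2k\sigma$. We obtain
\begin{equation}\label{eq:invariants}
 k\le q<2k,\qquad|s|\le|t'|-q\sigma\le|t| .
\end{equation}

We prove correctness by induction on $k$, for any number of columns. If $k=1$ then $q=1$, and the only entry of $C$ generates the module. The matrix $V_{*,\bar J}$ is a kernel basis, and its $t$-degrees add up to at most $|t'|-\sigma\le|t|$.

Let $k>1$. The matrix $C_2$ has full row rank. So does $C_1N_2$, because $C$ is surjective over $\F(x)$ and $N_2$ spans the kernel of $C_2$. Also $\cdeg(C_1N_2)\le s'$ by~\eqref{eq:degrees}. Both recursive calls are thus valid.

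The projection of $C\,\F[x]^q$ on the last $\lceil k/2\rceil$ coordinates is generated by $C_2$. The vectors of $C\,\F[x]^q$ that vanish on these coordinates are generated by $CN_2$, whose top block is $C_1N_2$. By its definition, the Hermite diagonal of $C$, which is that of $G$, is therefore $(h^{(1)},h^{(2)})$.

The product $N_2N_1$ is a kernel basis of $C$. Since $V$ is unimodular, the returned matrix $N$ is a kernel basis of $G$. The matrix $N_2N_1$ has $q-k$ columns, and by~\eqref{eq:degrees} and induction,
\[
 |\cdeg_s(N_2N_1)|\le|\cdeg_{s'}(N_1)|\le|s'|\le|s| .
\]
Since $\cdeg_t(V_{*,J})\le s+\sigma$, another use of~\eqref{eq:degrees} gives
\[
 |\cdeg_t(N)|\le\sum_{j\in\bar J}t'_j+|s|+(q-k)\sigma=|t'|-k\sigma\le|t| .
\]

We now bound the cost. Apart from its recursive calls, the algorithm applies Lemma~\ref{lem:compress}, and either makes one polynomial monic or splits $C$. It computes at most four products: $G\cdot V_{*,J}$, $C_1\cdot N_2$, $N_2\cdot N_1$ and $V_{*,J}\cdot(N_2N_1)$. The column degrees of the left factors are bounded by $t$, $s$, $s'$ and $s+\sigma$ respectively. By the inequalities above, each of these tuples has sum less than $2k\sigma$, and so do the corresponding shifted degrees of the right factors. All dimensions are at most $m$, so Lemma~\ref{lem:product} applies with degree parameter $2\sigma$. One call thus costs $O(m^\omega\M'(\sigma))$, excluding recursion.

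By~\eqref{eq:invariants}, the input of each recursive call has at most six times as many columns as rows. Its degree bounds have sum at most the initial $|t|$. At depth $i$ there are at most $2^i$ calls. Each has $\lfloor k/2^i\rfloor$ or $\lceil k/2^i\rceil$ rows, and at least one row. Such calls exist only if $k/2^i>1/2$, so their number of rows is within a factor $2$ of $k/2^i$. Their order $\sigma$ is then at most $2^{i+1}\delta$. The total cost is
\[
 O\Bigl(\sum_{i\ge0}2^i(k/2^i)^\omega\M'(2^{i+1}\delta)\Bigr)\subseteq O(k^\omega\M'(\delta))
\]
by~\eqref{eq:sum}.
\end{proof}

\end{document}
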